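# Hardness of Gaussian Subspace Segmentation: Separated Hyperplanes That Cannot Be Clustered

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random samples from a union of subspaces determine their segmentation, however heavily the subspaces intersect. We show that this segmentation can be computationally out of reach even when every subspace carries a single centered Gaussian. We construct $K=n^{O(1)}$ distinct hyperplanes through the origin of $\mathbb R^{n+1}$, each with one Gaussian. There are no outliers, and the relative noise can be made smaller than any fixed power of $1/K$. An exhaustive search labels almost all samples correctly from polynomially many observations. Under the learning with errors (LWE) assumption, no polynomial-time algorithm labels even a $2/n$ fraction correctly, and under subexponential LWE this takes time $2^{K^{\Omega(1)}}$. The same exponential bound holds unconditionally for statistical queries. The proof uses the heat equation to cancel the trace of the hyperplanes across scales, and reduces LWE to the detection of a perturbation with vanishing moments.

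**Keywords:** Subspace clustering · Centered Gaussian mixtures · Learning with errors · Statistical queries · Moment matching

## 1 Introduction

Subspace segmentation asks us to divide samples from a union of unknown subspaces according to the subspace that generated them. It is a standard model for motion segmentation and face clustering. Zhang and Xia [1] proved that randomly chosen samples determine the ground-truth segmentation with probability one, without any condition on the angles between the subspaces. They listed efficient computation among the basic issues of the subject, and observed that their nonconvex solvers fail more often as the intersections grow.

Provable algorithms either restrict the data or pay heavily for the number $K$ of subspaces. Generalized principal component analysis [2] handles arbitrary noiseless arrangements by fitting polynomials of degree $K$. The guarantees for sparse subspace clustering [3, 4] require small affinities. For hyperplanes carrying isotropic Gaussians, there are subexponential [5] and quasi-polynomial [6] algorithms. The related problem of mixed linear regression with standard Gaussian covariates has recently been solved in polynomial time [7]. For arbitrary centered Gaussians on distinct subspaces, Anderson et al. [8] obtained a running time that is polynomial in the dimension and triply exponential in the inverse of the smallest mixing weight.

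These results suggest that Gaussian subspace segmentation might be tractable in general. The standard hard Gaussian mixtures, the "parallel pancakes" of [9, 10, 11], give no evidence against this, because they rely on nonzero means. Indeed, a nontrivial centered mixture on the line cannot match even four Gaussian moments [8]. Two questions therefore arise.

(1) Can Gaussian samples be segmented efficiently whenever their subspaces are distinct and the noise is small?

(2) If not, can a constant fraction of the samples at least be labeled correctly?

Under a standard cryptographic assumption, both answers are negative. Our contributions are the following.

1. We construct mixtures of $K=n^{O(1)}$ centered Gaussians on distinct hyperplanes of $\mathbb R^{n+1}$, with any relative noise level $\eta\in[2^{-n},n^{-C}]$. The bound on $K$ does not depend on $\eta$. The classes overlap with probability at most $n^{O(1)}\eta$, and polynomially many unlabeled samples determine the segmentation up to a $1/n$ fraction (Proposition 4).

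2. We prove that any algorithm labeling a $2/n$ fraction of these samples correctly breaks LWE with noise rate $\eta$ (Theorem 1). The reduction rests on a general lemma that turns moment matching into LWE-hardness (Lemma 5).

3. We prove that statistical query algorithms need $2^{\Omega(n)}=2^{K^{\Omega(1)}}$ queries, or exponentially small tolerance, for the same task (Theorem 2).

The weights and the covariance eigenvalues in our instances range over exponentially many orders of magnitude. Thus we do not exclude algorithms whose cost depends on the smallest weight or on a condition number. We also make no claim for $\eta=0$.

Section 2 fixes the model and two quadrature tools. Section 3 derives the cancellation identity, and Section 4 realizes it with Gaussians on hyperplanes. Section 5 proves the lower bounds and compares them with earlier work.

## 2 Model and Basic Tools

Throughout, $n$ is a large power of two and $D=n^7$. The symbol $\mathrm{poly}$ denotes a quantity bounded by a fixed power of $n$, independently of $\eta$. A quantity is *negligible* if it is $e^{-\Omega(D^2)}$. It remains negligible after multiplication by $D^{O(D)}$. Distances between measures are in total variation.

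We write $\varphi_\tau$ for the density of $N(0,\tau)$ and put $\varphi=\varphi_1$. The letters $z,z',z'',z'''$ denote independent standard normal variables. We assume $2^{-n}\le\eta\le n^{-C}$ for a large absolute constant $C$, and set $\gamma=(1+\eta^2)^{-1/2}$.

### 2.1 The Segmentation Model and LWE

**Definition 1.** A *Gaussian hyperplane model with noise $\eta$* is a mixture of the laws of $X_k+E_k$, $k\le K$. Each $X_k$ is a centered Gaussian whose support is a hyperplane through the origin, and these hyperplanes are distinct. The noise $E_k$ is independent of $X_k$ and has independent centered Gaussian coordinates. In each coordinate its standard deviation is at most $2\eta$ times that of $X_k$.

The *accuracy* of a partition of the samples into at most $K$ segments is the fraction labeled correctly under the best matching of segments to components. It equals one minus the partition error of [1].

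**Definition 2.** Let $\sigma\in\{\pm1\}^n$ be uniform subject to $\sigma_1=1$. An *LWE sample with secret $\sigma$* is a vector $a\in(\mathbb R/\mathbb Z)^n$ such that $a_2,\dots,a_n$ are independent and uniform and $\sigma\cdot a\equiv e \pmod 1$, where $e\sim N(0,\eta^2)$ is independent of them. The problem $\mathrm{LWE}(n,\eta)$ is to distinguish independent samples with a common secret from uniform vectors.

Here $a_1$ is the noisy right-hand side of a linear equation. The standard LWE problem [12] reduces to this form with polynomial losses in the dimension and the noise, by [13] and [11, Lemmas 15 and 16]. Our theorem is a reduction from Definition 2 itself.

Algorithms are circuits, so the parameters of our construction may be supplied as advice. All sampling steps reduce to one-dimensional laws with explicit atoms and densities, and can be carried out to $\mathrm{poly}$ bits in polynomial time. We suppress this rounding.

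### 2.2 Positive Quadrature

Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in $\tau$, with the supremum norm on $[0,1]$. To $f\in\mathcal P_d$ we associate the even polynomial $F$ satisfying
$$\mathbb E F(\sqrt\tau z)=f(\tau).$$
Thus $\tau^j$ corresponds to $y^{2j}/(2j-1)!!$.

Markov's inequality states that $\|f'\|\le2d^2\|f\|$. For $f\ge0$ on $[0,1]$ and $0<x\le 1$, it gives
$$\int_0^1\tau f\,d\tau\ge\frac{\|f\|}{64d^4},\qquad f'(1)\le\frac{f(1)}x+2xd^4\|f\|.\tag{1}$$
The first bound holds because $f\ge\|f\|/2$ on an interval of length $1/(4d^2)$. The second follows by expanding $f(1-x)\ge0$.

A linear functional $\pi$ on $\mathcal P_d$ has *margin* $\delta>0$ if $\pi(f)\ge\delta\|f\|$ whenever $f\ge0$ on $[0,1]$. In that case $\|\pi\|=\pi(1)$.

**Lemma 1.** *Let $\Gamma\subset[0,1]$ be finite, with every point of $[0,1]$ within distance $h$ of $\Gamma$.*

*(a) If $h\le1/(4d^2)$, every functional $\pi$ on $\mathcal P_d$ is given by a signed measure on $\Gamma$ of norm at most $2\|\pi\|$.*

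*(b) If $\pi$ has margin $\delta$ and $h\le\delta/(8d^2\pi(1))$, it is given by a positive measure on $\Gamma$ with all weights at least $\delta/(2|\Gamma|)$.*

*Proof.* In (a), $\max_\Gamma|f|\ge\|f\|/2$, so the Hahn–Banach theorem applies.

For (b), subtract from $\pi$ the uniform measure of mass $\delta/2$ on $\Gamma$. The remainder $\pi'$ has margin $\delta/2$. If $f\ge0$ on $\Gamma$, then $f+2d^2h\|f\|$ is nonnegative on $[0,1]$ and has norm at least $\|f\|/2$. Hence $\pi'(f)\ge(\delta/4-2d^2h\pi(1))\|f\|\ge0$. Farkas' lemma now represents $\pi'$ by nonnegative weights. ∎

**Lemma 2.** *Let $I$ be an interval of length between $1$ and $\mathrm{poly}$. Let $p>0$ have integral at most $\mathrm{poly}$ on $I$ and vary by at most a factor $\mathrm{poly}$ on unit subintervals. Let $1/\mathrm{poly}\le r\le 1$. Then there is $h\ge1/\mathrm{poly}$, depending only on these bounds, with the following property. Every arithmetic progression of step at most $h$ carries nonnegative weights in $I$ that reproduce $\int_I\Phi p$ up to negligible error, for all Banach-valued $\Phi$ that are holomorphic and bounded by $D^{O(D)}$ within distance $r$ of $I$.*

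*Proof.* Cut $I$ into pieces of length between $r/8$ and $r/4$. On each piece, $\Phi$ differs negligibly from its Taylor polynomial of degree $D^2$. After the piece is rescaled to $[0,1]$, the normalized weight $p$ has margin $1/\mathrm{poly}$ by (1). Apply Lemma 1(b). ∎

## 3 Cancellation across Scales

A centered mixture has a positive characteristic function. Hence the concentration of one component near a hyperplane $u\cdot x=0$ cannot be canceled in the way that parallel pancakes cancel each other. We instead pass this excess to smaller scales, where every linear form is small.

To do so, we use components that are elongated along a direction $v\perp u$. They produce a second derivative along $v$. Averaging over $v$ gives a Laplacian on $u^\perp$, and the heat equation converts it into a derivative with respect to the scale. This derivative then integrates to zero.

### 3.1 Heavy-Tailed Elongations

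Put $\Phi_B(s)=\frac12\big(\varphi(s-B)+\varphi(s+B)\big)$.

**Lemma 3.** *Let $1\le R\le\mathrm{poly}$. There is a positive measure $\nu$ of mass $M\le\mathrm{poly}$, consisting of $\mathrm{poly}$ atoms in $(0,1]$ and the density $B^{-3}$ on $(1,\infty)$, with the following property. Put $\psi=\int\Phi_B\,d\nu-M\varphi$. Then*
$$\int\Phi_{BZ}\,d\nu(B)=M\varphi+Z^2\psi-\tfrac12Z^2\log|Z|\,\varphi''+\mathrm{err}(Z),\tag{2}$$
*where $\mathbb E\|\mathrm{err}(Z)\|_1^2$ is negligible for every centered Gaussian $Z$ of variance at most $2R^2$.*

*Proof.* Let $J=\lceil(RD)^3\rceil$. By Lemma 1(b), represent $f\mapsto\frac12\int_0^1f$ on $\mathcal P_J$ by weights $a_\theta$ on $\{h,2h,\dots,1\}$, with $h\ge1/\mathrm{poly}$. Give $\nu$ the mass $a_\theta/\theta^2$ at $B=\sqrt\theta$. These atoms have the same moments of orders $4,6,\dots,2J$ as $B^{-3}dB$ on $(0,1]$.

Define
$$I(Z)=\int_0^\infty\Big(\Phi_{BZ}-\varphi-\tfrac12\mathbf 1_{B\le1}B^2Z^2\varphi''\Big)B^{-3}\,dB.$$
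Since $\|\varphi^{(j)}\|_1\le\sqrt{j!}$, Taylor expansion shows that
$$\int\Phi_{BZ}\,d\nu=M\varphi+\tfrac12Z^2\varphi''\int_{B\le1}B^2\,d\nu+I(Z),$$
with $L^1$ error at most $\sum_{j>J}|Z|^{2j}/\sqrt{(2j)!}$. This error is negligible for $|Z|\le RD$. The substitution $B'=B|Z|$ gives
$$I(Z)=Z^2I(1)-\tfrac12Z^2\log|Z|\,\varphi''.$$
Comparison with $Z=1$ shows that $\mathrm{err}(Z)$ is negligible for $|Z|\le RD$. The complementary event has negligible probability, and $\|\mathrm{err}(Z)\|_1\le\mathrm{poly}\cdot(1+|Z|^3)$ for all $Z$. ∎

### 3.2 Positivity of the Mixing Laws

The coordinate along $u$ will be $y=\sqrt\tau z$. We use three types of components, with elongations $BZ_i$, where
$$Z_0=0,\qquad Z_1=y+\beta z',\qquad Z_2=Rz'.$$
The variance $\tau$ of type $i$ is mixed according to a functional $\pi_i$.

For $f\in\mathcal P_D$ define
$$A_\tau(f)=\mathbb E[Z_1^2F(y)]=(\tau+\beta^2)f(\tau)+2\tau^2f'(\tau),$$
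$$L_\tau(f)=\mathbb E[Z_1^2\log|Z_1|\,F(y)].$$
Put $\vartheta=\log R+\mathbb E[z^2\log|z|]$. Given positive parameters $\delta,C_0,C_1,W$ and a logarithmic scale $\lambda$, set
$$
\begin{aligned}
\pi_1&=(\text{unit mass at }1)+\delta\cdot(\text{Lebesgue measure on }[0,1]),\\
\pi_2(f)&=R^{-2}\Big(C_1f(1)-\int A_\tau(f)\,d\pi_1\Big),\\
\kappa(f)&=\int L_\tau(f)\,d\pi_1+\vartheta R^2\pi_2(f),\\
b_\lambda(f)&=-\frac1{n-1}\,\kappa\Big((\tau+\eta^2)f'-\frac{\lambda}{2W^2}f\Big),\\
\pi_0(f)&=C_0f(1)+b_\lambda(f)-M(\pi_1+\pi_2)(f).
\end{aligned}\tag{3}
$$
The choice of $\pi_2$ gives the total coefficient of $\psi$ in (2) Gaussian moments in $y$. The functional $\kappa$ is the total coefficient of $-\varphi''/2$. The choice of $\pi_0$ supplies the term $b_\lambda$ that is needed to form a derivative in $\lambda$. The main difficulty is that both $\pi_0$ and $\pi_2$ must be positive.

**Proposition 1.** *One can choose $R,1/\beta,1/\delta,C_1,C_0\le\mathrm{poly}$, with $C_0\ge C_1M$, so that the following holds for every sufficiently large polynomial $W$. For all $|\lambda|\le WD$, the functionals $\pi_0$ and $\pi_2$ on $\mathcal P_D$ have margin $1/\mathrm{poly}$ and norm at most $\mathrm{poly}$. These bounds do not depend on $W$.*

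*Proof.* Let $L(f)=\mathbb E[z^2\log|z|\,F(z)]$ and $G_f(\tau)=\tau(\sqrt\tau f)'$. Differentiating $\mathbb E|z|^p$ in $p$ gives
$$L(\tau^j)=(j+\tfrac12)\Big(c_1+\int_0^1\frac{1-\tau^{j+1/2}}{1-\tau}\,d\tau\Big),$$
where $c_1$ is $\log2$ minus Euler's constant. Therefore
$$L(f)=c_1G_f(1)+\int_0^1\frac{G_f(1)-G_f(\tau)}{1-\tau}\,d\tau,\qquad\|L\|=O(D^4).\tag{4}$$

To compare $L_\tau$ with $L$, put $V=\tau+\beta^2$ and $\tilde f(\theta)=f\big((\tau\beta^2+\theta\tau^2)/V\big)$. Conditioning on $Z_1$ gives
$$L_\tau(f)=V\big(L(\tilde f)+G_{\tilde f}(1)\log V\big).$$
Hence $\|L_\tau\|=O(D^4)$ and $\|L_1-L\|=O(\beta^2D^6)$.

Set $x=D^{-11}$ and choose $R$ so that $2\vartheta=c_1+\log(1/x)+\frac32$. Lemma 3 then fixes $M$. Set $\delta=\beta=1/(MD^{15})$. By (3),
$$\kappa(f)=\vartheta C_1f(1)+L(f)-2\vartheta G_f(1)+O(D^{-9})\|f\|,\tag{5}$$
and the error term does not depend on $C_1$.

From now on let $f\ge0$ and $\|f\|=1$. Put $H=G_{\tau f'}=\tau(\tau^{3/2}f')'$, so that $H(1)=f''(1)+\frac32f'(1)$. Cutting the integral (4) at $1-x$ gives
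$$-L(\tau f')+2\vartheta H(1)=\tfrac32H(1)+\int_0^{1-x}\frac{H(\tau)}{1-\tau}\,d\tau+O(xD^6).$$
After two integrations by parts, the last integral equals
$$\Big[\frac{\tau^{5/2}f'(\tau)}x-\frac{\tau^{3/2}f(\tau)}{x^2}\Big]_{\tau=1-x}+\int_0^{1-x}\Big(\frac{\tau^{3/2}}{(1-\tau)^2}\Big)'f\,d\tau.$$
By Taylor expansion at $1$, the bracket is a combination of $f(1)$ and $f'(1)$, plus $-\frac32f''(1)+O(xD^6)$. Thus the terms in $f''(1)$ cancel. The derivative inside the integral is at least $\tau$, so (1) yields
$$-L(\tau f')+2\vartheta H(1)\ge\frac1{80D^4}+a_0f(1)+a_1f'(1).\tag{6}$$
Here $a_0,a_1=O(x^{-2})$ do not depend on $f$.

Next, integration by parts gives
$$R^2\pi_2(f)=(C_1-1-\beta^2-2\delta)f(1)-2f'(1)+\delta\int_0^1(3\tau-\beta^2)f\,d\tau.\tag{7}$$
The last term is at least $\delta/(32D^4)$. By the second inequality in (1), $\pi_2$ has margin $1/\mathrm{poly}$ once $C_1$ is a large enough polynomial. We also require $\vartheta C_1\ge|a_1|+2Mn$.

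Finally, insert (5)–(7) into the definition of $\pi_0$. Apart from multiples of $f(1)$ and $f'(1)$, the terms containing $\eta$ and $\lambda$ contribute $O(\eta^2D^6+D^5/W)$. The two integrals in $M(\pi_1+\pi_2)$ contribute $O(M\delta)$. Hence
$$\pi_0(f)\ge\frac1{100nD^4}+(C_0-a_2)f(1)-a_3f'(1),$$
where $|a_2|\le\mathrm{poly}$ and
$$a_3=\frac{\vartheta C_1(1+\eta^2)-a_1}{n-1}-\frac{2M}{R^2}\ge0.$$
Neither $a_2$ nor $a_3$ depends on $C_0$. A further use of (1), with $C_0$ a large enough polynomial, gives the margin $1/(200nD^4)$. The norm bounds follow from (3). ∎

### 3.3 The Cancellation Identity

By Lemma 1(a), represent $\kappa$ by weights $\kappa_\tau$ on $\{i/(4D^2):0<i<4D^2\}$, with $\sum|\kappa_\tau|\le\mathrm{poly}$. Define
$$k(y)=\sum_\tau\kappa_\tau\varphi_\tau(y),$$
$$b_\lambda(y)=-\frac1{n-1}\sum_\tau\kappa_\tau\Big((\tau+\eta^2)\partial_\tau\varphi_\tau(y)-\frac{\lambda}{2W^2}\varphi_\tau(y)\Big).$$
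Then $\int Fk=\kappa(f)$ and $\int Fb_\lambda=b_\lambda(f)$ for $f\in\mathcal P_D$.

Let $\omega=\varphi_{W^2}$, and let $\rho$ be the density of $\pm e^{Wz}$ with a uniform sign. Put $q=\varphi+(C_1/C_0)\psi$. Since $C_0\ge C_1M$, this is a probability density, and $q(s)\ge(2+|s|)^{-3}/\mathrm{poly}$. Our target at scale $\lambda$ is the signed density
$$T_\lambda(s,t,y)=\rho(t)\Big(q(s)\varphi(y)+C_0^{-1}\big(\varphi(s)b_\lambda(y)-\tfrac12\varphi''(s)k(y)\big)\Big).$$
The nodes $\tau$ stay at distance $1/(4D^2)$ from $0$ and $1$. Therefore
$$|T_\lambda(s,t,y)|\le\mathrm{poly}\cdot q(s)\rho(t)\varphi(y).\tag{8}$$

Let $\mathcal V=\{(e_i\pm e_j)/\sqrt2:i<j\}$. For $u\in\{\pm1/\sqrt n\}^n$, let $\mathcal V_u$ be the half of $\mathcal V$ that is orthogonal to $u$. Direct summation gives
$$\operatorname*{avg}_{v\in\mathcal V_u}vv^T=\frac{I-uu^T}{n-1}.\tag{9}$$
For $v\in\mathcal V_u$, let $\mathcal E_{u,v,\lambda}$ send a measure in $(s,t,y)$ to its image in $\mathbb R^{n+1}$ under
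$$(x,t)=\Big(e^\lambda\big(sv+\gamma(y+\eta z''')u+g\big),\ t\Big),$$
where $g$ is an independent standard Gaussian on $\{u,v\}^\perp$. We write $\mathcal O$ for the action of $y\mapsto\gamma(y+\eta z''')$ on measures. Note that $\mathcal O\varphi=\varphi$.

**Proposition 2.** *There is a probability distribution for $\lambda$ on $\mathrm{poly}$ points of $[-WD,WD]$ such that, for every $u$ and up to negligible error,*
$$\mathbb E_\lambda\operatorname*{avg}_{v\in\mathcal V_u}\mathcal E_{u,v,\lambda}T_\lambda=\operatorname*{avg}_{v\in\mathcal V_u}Q_v.$$
*Here $Q_v$ is the law of $(e^\lambda(sv+g),t)$, where $\lambda$, $s\sim q$, $t\sim\rho$ and a standard Gaussian $g$ on $v^\perp$ are independent. In particular, $Q_v$ does not depend on $u$.*

*Proof.* The first term of $T_\lambda$ produces $Q_v$. For the other terms, let $\varphi_\perp$ be the standard Gaussian density on $u^\perp$. By (9), their average over $v$ is $\rho(t)/C_0$ times the dilation by $e^\lambda$ of
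$$\varphi_\perp\otimes\mathcal Ob_\lambda-\frac{1}{2(n-1)}(\nabla^2\varphi_\perp)\otimes\mathcal Ok,\tag{10}$$
where $\nabla^2$ is the Laplacian. Put
$$\Psi(\lambda)=\omega(\lambda)\sum_\tau\kappa_\tau\,N\Big(0,\ e^{2\lambda}\big(I-uu^T+\gamma^2(\tau+\eta^2)uu^T\big)\Big).$$
Differentiate in $\lambda$, using the heat equation on $u^\perp$ and $\omega'/\omega=-\lambda/W^2$. This shows that $\omega(\lambda)$ times the dilation of (10) is exactly $-\Psi'(\lambda)/(2(n-1))$.

The integral of $\Psi'$ over $[-WD,WD]$ is negligible. As an $L^1$-valued function, $\Psi$ is holomorphic and polynomially bounded for $|\operatorname{Im}\lambda|\le1/n$, and Cauchy's estimate bounds $\Psi'$ in half of this strip. Apply Lemma 2 with $p=1$ to $(\Psi',\omega)$. Multiply the resulting weights by $\omega(\lambda)$ and normalize. ∎

## 4 Hyperplane Components

To place a component on a hyperplane, we make the extra coordinate $t$ proportional to $y$. If the logarithm of the ratio is spread over a long interval, then $t$ is almost independent of $y$. The margins in Proposition 1 let us remove the remaining dependence from the moments.

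### 4.1 Decoupling of the Extra Coordinate

**Lemma 4.** *Let $d\le\mathrm{poly}$, and let $\pi$ have margin $1/\mathrm{poly}$ and norm at most $\mathrm{poly}$ on $\mathcal P_d$. For every sufficiently large polynomial $W$, there are a grid $\{h,2h,\dots,1\}$ with $h\ge1/\mathrm{poly}$ and real functions $p_\tau(\alpha)$, indexed by the grid, with the following properties.*

*(a) Mix the pairs $(y,t)=(\sqrt\tau z,\pm e^\alpha z)$ with a uniform sign and weights $p_\tau(\alpha)\,d\alpha$. Then $\mathbb E[F(y);\,t\in dt]=\pi(f)\rho(t)\,dt$ for all $f\in\mathcal P_d$.*

*(b) For $|\alpha|\le WD$ we have $\omega(\alpha)/\mathrm{poly}\le p_\tau(\alpha)\le\mathrm{poly}\cdot\omega(\alpha)$. The total variation of the weights outside this interval is negligible.*

*Proof.* For complex $\epsilon$ with $|\operatorname{Re}\epsilon|\le1$, define an operator on $\mathcal P_d$ by
$$(S_\epsilon f)(\tau)=\frac{2^{-\epsilon/2}}{\Gamma(1+\epsilon/2)}\int_0^1\Big(\frac{1+\epsilon}2f(\theta\tau)+\theta\tau f'(\theta\tau)\Big)\theta^{-1/2}(1-\theta)^{\epsilon/2}\,d\theta.$$
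The beta integral gives
$$S_\epsilon\tau^j=2^{-\epsilon/2}\frac{\Gamma(j+1/2)}{\Gamma(j+1/2+\epsilon/2)}\,\tau^j=\frac{\mathbb Ez^{2j}}{\mathbb E|z|^{2j+\epsilon}}\,\tau^j.\tag{11}$$
Thus $S_0$ is the identity. By the inequalities of Markov and Stirling, $\|S_\epsilon\|=O(d^2e^{2|\epsilon|})$. Cauchy's estimate then gives $\|S_\epsilon-S_0\|=O(d^2|\epsilon|e^{2|\epsilon|})$ for $|\operatorname{Re}\epsilon|\le\frac12$.

Define real functionals
$$\pi^\alpha=\frac1{2\pi i}\int_{\operatorname{Re}\epsilon=c}e^{W^2\epsilon^2/2-\epsilon\alpha}\,(\pi\circ S_\epsilon)\,d\epsilon.$$
The integral does not depend on $c\in[-1,1]$. For $|\alpha|\le W^2$, the choice $c=\alpha/W^2$ gives
$$\pi^\alpha=\omega(\alpha)\,\mathbb E\big[\pi\circ S_{\alpha/W^2+iz/W}\big].$$
If $|\alpha|\le WD$, it follows that $\|\pi^\alpha/\omega(\alpha)-\pi\|=O(\|\pi\|d^2D/W)$. For large $W$ this is less than half the margin of $\pi$. Lemma 1(b) then represents $\pi^\alpha$ by weights $p_\tau(\alpha)$ with the stated bounds.

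For the other $\alpha$, use Lemma 1(a). We have $\|\pi^\alpha\|\le\mathrm{poly}\cdot\omega(\alpha)$ for $|\alpha|\le W^2$. Beyond this range, $c=\pm1$ gives $\|\pi^\alpha\|\le\mathrm{poly}\cdot e^{W^2/2-|\alpha|}$. Choosing the admissible weights of least Euclidean norm makes them measurable in $\alpha$. This proves (b).

For imaginary $\epsilon$, Fourier inversion gives $\int e^{\epsilon\alpha}\pi^\alpha\,d\alpha=e^{W^2\epsilon^2/2}\,\pi\circ S_\epsilon$. With $f=\tau^j$, (11) turns this into
$$\mathbb E[F(y)|t|^\epsilon]=e^{W^2\epsilon^2/2}\pi(f).$$
This is the Fourier transform of (a) in the variable $\log|t|$. ∎

### 4.2 Finite Mixtures

A *basic component* of type $i\in\{0,1,2\}$ is the centered Gaussian law of
$$(s,t,y)=\big(z''+\varepsilon_1BZ_i,\ \varepsilon_2e^\alpha z,\ \sqrt\tau z\big),\qquad\varepsilon_1,\varepsilon_2\in\{\pm1\}.$$
Its image under $\mathcal E_{u,v,\lambda}$ satisfies
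$$u\cdot x-ct=e^\lambda\gamma\eta z''',\qquad c=\varepsilon_2\gamma\sqrt\tau\,e^{\lambda-\alpha}.\tag{12}$$
We call $c$ its *slope*.

**Proposition 3.** *For each scale $\lambda$ in Proposition 2 and each $v\in\mathcal V$, there is a positive combination $\mu_{\lambda,v}$ of $\mathrm{poly}$ basic components, all with $1/\mathrm{poly}\le\tau\le 1$, such that*
$$\iint\Big|\int y^j(\mu_{\lambda,v}-T_\lambda)(s,t,dy)\Big|\,ds\,dt\quad\text{is negligible for all }j\le2D.\tag{13}$$
*The numbers $\log|c|$, taken over all components of all the $\mu_{\lambda,v}$, are pairwise at least $1/\mathrm{poly}$ apart.*

*Proof.* Apply Lemma 4 to $\pi_0$ and $\pi_2$ with $d=D$. Apply it to $\pi_1$ with $d=D+d_1$, where $d_1=\lceil D^2/\beta^2\rceil$. The functional $\pi_1$ has the required margin by (1). Mix the basic components of each type with the resulting weights and uniform signs. For types $1$ and $2$, also integrate over $B$ against $\nu$. Divide the total by $C_0$.

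We first verify (13) for this continuous mixture. The odd moments vanish by symmetry. For the even moments we insert (2), whose error is negligible by the Cauchy–Schwarz inequality.

Lemma 4(a) applies directly to every resulting term except the one containing $\ell(y)=\mathbb E[Z_1^2\log|Z_1|\mid y]$. By Mehler's formula, the Hermite truncation of the even function $\ell$ at degree $2d_1$ has $L^2(\varphi)$ error $O((1+\beta^2)^{-d_1})$, which is negligible. On the grid we have $\varphi_\tau\le\mathrm{poly}\cdot\varphi$, and also $\int\varphi_\tau\,d\pi_1\le3\varphi$. We may therefore replace $\ell$ by its truncation, apply Lemma 4(a), and change it back.

Up to negligible error, $\mathbb E[F(y);\,ds\,dt]$ thus has density
$$\frac{\rho(t)}{C_0}\Big[(\pi_0+M\pi_1+M\pi_2)(f)\,\varphi(s)+\Big(\int A_\tau(f)\,d\pi_1+R^2\pi_2(f)\Big)\psi(s)-\tfrac12\kappa(f)\varphi''(s)\Big].$$
By (3), this equals $\int F(y)T_\lambda(s,t,y)\,dy$.

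Discard the parts with $|\alpha|>WD$ or $\log B>D^2$. The change is negligible, and the remaining mixture is positive.

Within a basic component, $y$ is a multiple of $t$, and the squared correlation of $s$ and $t$ is at most $1/(1+\beta^2)$. Hence a complex change of $\alpha$ or $\log B$ by a small multiple of $\beta^2$ changes the covariance of $(s,t)$ by a small relative amount. In such a neighborhood, the density of $(s,t)$ weighted by $y^j$ is holomorphic in $L^1$ and bounded by $D^{O(D)}$. Lemma 2 therefore discretizes first $\log B\in[0,D^2]$ and then $\alpha$.

The progression for $\alpha$ may be chosen separately for every label $(\lambda,v,i,\tau,B,\varepsilon_1,\varepsilon_2)$. Number these labels $\iota=1,\dots,N$, where $N\le\mathrm{poly}$, and use
$$\alpha\in\lambda+\tfrac12\log\tau+h(\mathbb Z+\iota/N)$$
with a common step $h\ge1/\mathrm{poly}$. By (12), the numbers $\log|c|$ are then at least $h/N$ apart. ∎

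Take a Hadamard matrix of order $n$ whose first column consists of ones. For a secret $\sigma$, let $\mathcal U(\sigma)$ be the set of entrywise products of $\sigma/\sqrt n$ with the rows of this matrix. Define
$$\mathcal S_\sigma=\operatorname*{avg}_{u\in\mathcal U(\sigma)}\ \operatorname*{avg}_{v\in\mathcal V_u}\ \mathbb E_\lambda\,\mathcal E_{u,v,\lambda}\,\mu_{\lambda,v},\qquad Q=\operatorname*{avg}_{v\in\mathcal V}Q_v.$$
The columns of the matrix are orthogonal, so each $v\in\mathcal V$ is orthogonal to exactly half of $\mathcal U(\sigma)$. Proposition 2 therefore gives, up to negligible error,
$$\mathcal S_\sigma-Q=\operatorname*{avg}_{u\in\mathcal U(\sigma)}\ \operatorname*{avg}_{v\in\mathcal V_u}\ \mathbb E_\lambda\,\mathcal E_{u,v,\lambda}(\mu_{\lambda,v}-T_\lambda).\tag{14}$$
By (13) with $j=0$, the mass of $\mathcal S_\sigma$ differs negligibly from one. We normalize it.

### 4.3 Identifiability of the Segmentation

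**Proposition 4.** *Consider a mixture of $\mathrm{poly}$ laws $\mathcal S_\sigma$ whose sets $\mathcal U(\sigma)$ are disjoint.*

*(a) It is a Gaussian hyperplane model with noise $\eta$ and $K\le\mathrm{poly}$.*

*(b) Assigning $(x,t)$ to the component that minimizes $|u\cdot x-ct|$ fails with probability at most $\mathrm{poly}\cdot\eta$.*

*(c) From $\mathrm{poly}$ unlabeled samples, an exhaustive search attains accuracy $1-1/n$ with probability $1-o(1)$.*

*Proof.* Fix a component with parameters $u,c,\lambda$. The vector $e^{-\lambda}x$ contains the independent summand $z''v+g$, which is standard Gaussian on $u^\perp$. Split it as $\gamma g_1+\gamma\eta g_2$ with independent standard $g_1,g_2$. By (12), the component is then a Gaussian whose support is $\{u\cdot x=ct\}$, plus noise $N(0,e^{2\lambda}\gamma^2\eta^2I_n)$ in $x$. Each noiseless coordinate of $x$ has variance at least $e^{2\lambda}\gamma^2(1-1/n)$. The pairs $(u,c)$ are distinct and all $u$ have a positive first entry. This proves (a).

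Let $(u',c')$ be another pair. If $u'\ne u$, then $u'\cdot x-c't$ has an independent Gaussian summand with standard deviation
$$e^\lambda\sqrt{1-(u\cdot u')^2}\ge e^\lambda/\sqrt n.$$
If $u'=u$, it has the independent summand $(c-c')t$, with standard deviation $e^\lambda\gamma\sqrt\tau\,|1-c'/c|\ge e^\lambda/\mathrm{poly}$. In both cases the summand is independent of the residual (12). A union bound proves (b).

For (c), note that the list of slopes does not depend on the secrets. For each normalized sign vector $u'$ with positive first entry, consider the event
$$\min_c|u'\cdot x-ct|\le\sqrt\eta\,\min_i|x_i|.$$
In any component, $\min_i|x_i|$ lies between $n\sqrt\eta\,e^\lambda$ and $ne^\lambda$, except with probability $\mathrm{poly}\cdot\sqrt\eta$. For the upper bound, use a coordinate outside the support of $v$. Hence the event has probability at least $1-\mathrm{poly}\cdot\sqrt\eta$ if $u'=u$, and at most $\mathrm{poly}\cdot\sqrt\eta$ otherwise.

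Keep those $u'$ whose empirical frequency exceeds $1/(n^2K)$. By Hoeffding's inequality and a union bound over $u'$, polynomially many samples suffice to keep no false direction and to miss only directions of total weight $O(n^{-2})$. Apply the rule in (b) to the directions kept, and use Markov's inequality for the number of errors. ∎

## 5 Hardness of the Segmentation

### 5.1 From Moment Matching to LWE

By (13) and (14), $\mathcal S_\sigma$ differs from $Q$ by perturbations with almost vanishing moments along $u$. LWE samples only produce periodic perturbations. We therefore periodize with a random period. The central copy of the perturbation does not move with the period, while all other copies are averaged away.

Let $\mu$ be a positive measure on $\mathbb R$ such that
$$\Big|\int y^j\,d(\mu-\varphi)\Big|\le e^{-D}\qquad(j\le2D).\tag{15}$$
Define
$$\chi(y)=e^{-y^2/2}\sum_{i\le2n}\frac{(y^2/2)^i}{i!},\qquad\Delta=\frac\chi\varphi\,(\mu-\varphi),$$
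$$\Lambda_p=\mathrm{Leb}+n^{-3}\sum_{l\in\mathbb Z}\Delta(\cdot-lp).$$

**Algorithm 1** (Hiding a perturbation)

Input: $a\in(\mathbb R/\mathbb Z)^n$, $v\in\mathcal V$, and $\mu$. Output: $g\in\mathbb R^n$.

1. Draw $p=(1+U_1+\dots+U_n)/(2n)$, with independent $U_i$ uniform on $[0,1/n]$.
2. Draw $\theta$ from the normalized restriction of $\Lambda_p$ to $[0,p)$.
3. Draw $e'\sim N(0,\gamma^2\eta^2/p^2-\eta^2)$ and a uniform $\theta'\in[0,1)$.
4. Set $a'=a+(\theta/p+e')e_1+\theta'\sqrt2\,v\pmod1$.
5. Draw $g\sim N(0,I_n)$ conditioned on $\gamma g/(p\sqrt n)\equiv a'\pmod1$.

**Lemma 5.** *The following statements hold up to distance $O(2^{-n})$. If $a$ is an LWE sample with secret $\sigma$ and $u=\sigma/\sqrt n$ is orthogonal to $v$, then $u\cdot g$ has law $\varphi+n^{-3}\mathcal O(\mu-\varphi)$, and the part of $g$ in $u^\perp$ is an independent standard Gaussian. If $u\not\perp v$, or if $a$ is uniform, then $g$ is standard Gaussian.*

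*Proof.* The function $\chi(y)$ is the probability that a Poisson variable of mean $y^2/2$ is at most $2n$. It is even and unimodal, and $\int\chi\le6n$. Since $\Delta\ge-\chi$ and $p\ge1/(2n)$, the measure $\Lambda_p$ is positive.

The function $\chi/\varphi$ is a polynomial of degree $4n$ with positive coefficients summing to less than $5$. Thus (15) gives
$$\Big|\int y^j\,d\Delta\Big|\le5e^{-D}\quad(j\le D),\qquad\int y^{2j}\,d|\Delta|\le13n(4n+2j)^j\quad(j\le D/2).\tag{16}$$
In particular, $\Lambda_p([0,p))=p+O(e^{-D})$.

For a standard Gaussian $g$, Poisson summation shows that $\gamma g/(p\sqrt n)\bmod1$ has density $1+O(2^{-2n})$, because $p\le1/n$. Hence a uniform $a'$ yields a standard Gaussian output, up to this error. If $a$ is uniform, so is $a'$. If $u\not\perp v$, then $\sigma\cdot\theta'\sqrt2v=\pm2\theta'$ is uniform modulo one and independent of $a'_2,\dots,a'_n$. Again $a'$ is uniform.

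Suppose now that $a$ is an LWE sample and $u\perp v$. Then $\sigma\cdot a'\equiv\theta/p+e+e'$, independently of $a'_2,\dots,a'_n$. Put $y=u\cdot g$, so that $\sigma\cdot a'\equiv\gamma y/p$. Given $p$, the density of $g$ relative to the standard Gaussian is $(\Lambda_p*\varphi_{\gamma^2\eta^2})(\gamma y)$, up to a factor $1+O(2^{-2n})$. Reversibility of $\mathcal O$ gives
$$\varphi(y)\,(\Lambda_p*\varphi_{\gamma^2\eta^2})(\gamma y)=\mathcal O(\varphi\Lambda_p)(y).$$
It remains to show that $\mathbb E_p[\varphi\Lambda_p]=\varphi+n^{-3}(\mu-\varphi)+O(2^{-n})$.

The term $l=0$ contributes $n^{-3}\chi(\mu-\varphi)$. The $n$-th factorial moment of the Poisson law gives
$$1-\chi(y)\le\frac{(y^2/2)^n}{n!\binom{2n}n}.$$
Therefore $\int(1-\chi)\,d(\mu+\varphi)=O(2^{-n})$.

For $0<|l|\le4n^2$, the measure $\mathbb E_p\Delta(\cdot-lp)$ has Fourier transform $\hat\Delta(\xi)\,\mathbb Ee^{i\xi lp}$. If $|\xi|\le n^3$, Taylor's theorem and (16) give
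$$|\hat\Delta(\xi)|\le5e^{n^3-D}+13n(2e^2n^6/D)^{D/2}.$$
If $|\xi|>n^3$, then $|\hat\Delta(\xi)|\le13n$ and $|\mathbb Ee^{i\xi lp}|\le(4n^2/|\xi|)^n$. By Fourier inversion, each of these measures has density $O(2^{-2n})$.

The terms with $|l|>4n^2$ contribute at most $\int\sum_{|l|>4n^2}\varphi(y+lp)\,d|\Delta|(y)$. The sum is $O(ne^{-n^2/2})$ for $|y|\le n$ and $O(n)$ for all $y$. By (16), $|\Delta|(\{|y|>n\})\le13n(6/n)^n$. So these terms contribute $O(2^{-n})$ as well. ∎

**Proposition 5.** *For some $w\ge1/\mathrm{poly}$, a polynomial-size randomized map sends a uniform vector to $Q$, and an LWE sample with secret $\sigma$ to $(1-w)Q+w\mathcal S_\sigma$. Both statements hold up to distance $O(2^{-n})$.*

*Proof.* Multiply the input entrywise by a random row of the Hadamard matrix. This replaces $\sigma/\sqrt n$ by a uniform $u\in\mathcal U(\sigma)$. Draw $\lambda$, a uniform $v\in\mathcal V$, $s\sim q$ and $t\sim\rho$. Put
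$$\mu=\varphi+w_1\frac{(\mu_{\lambda,v}-T_\lambda)(s,t,\cdot)}{q(s)\rho(t)}.$$
By (8), this measure is positive for some fixed $w_1\ge1/\mathrm{poly}$. By (13), it satisfies (15) outside a set of $(s,t)$ whose contribution is negligible. Run Algorithm 1 and return
$$\big(e^\lambda(g+(s-v\cdot g)v),\ t\big).$$
A standard Gaussian $g$ produces $Q$. For an LWE input, Lemma 5 adds the term $n^{-3}w_1\mathcal E_{u,v,\lambda}(\mu_{\lambda,v}-T_\lambda)$ whenever $v\in\mathcal V_u$, which has probability $1/2$. By (14), the claim holds with $w=n^{-3}w_1/2$. ∎

### 5.2 The Main Theorem

Proposition 5 places only a fraction $w$ of the data on hyperplanes. We apply it repeatedly to the remainder, each time with a new secret. Let $J=\lceil n/w\rceil$, and draw independent secrets $\sigma^{ij}$ for $i\le n$ and $j\le J$. Define the probability laws
$$\mathcal M_i\ \propto\ \sum_{j\le J}w(1-w)^{j-1}\mathcal S_{\sigma^{ij}},\qquad\mathcal M=\frac1n\sum_{i\le n}\mathcal M_i.$$
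We call $i$ the *group* of a sample. With probability $1-\mathrm{poly}\cdot2^{-n}$, the sets $\mathcal U(\sigma^{ij})$ are disjoint. Proposition 4 then shows that $\mathcal M$ is a Gaussian hyperplane model with $K\le\mathrm{poly}$ whose segmentation is identifiable.

**Theorem 1.** *Let $2^{-n}\le\eta\le n^{-C}$ and $n^2K\le m\le2^{n/4}$. Suppose that a circuit of size $S$, given $m$ samples from $\mathcal M$, attains accuracy at least $2/n$ with probability $\varepsilon\ge2^{-n/4}$ over the secrets and the samples. Then a circuit of size polynomial in $S$, $m$ and $n$ solves $\mathrm{LWE}(n,\eta)$ from $m$ samples with advantage $\varepsilon/\mathrm{poly}$.*

*Proof.* We first build a test for samples that carry their group labels. Run the given circuit without the labels, and assign to each segment its most frequent group. Accept if at least $2m/n$ samples receive their own group. Every component of $\mathcal M$ lies in one group, so the test accepts with probability at least $\varepsilon$.

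If every $\mathcal M_i$ is replaced by $Q$, the labels are uniform and independent of the samples. There are at most $n^K$ assignments of groups to segments. By the Chernoff bound, the test then accepts with probability at most $n^Ke^{-m/(3n)}\le e^{-n}$.

We pass between these two cases one group at a time, through the laws
$$\mathcal M_{i,j}=\sum_{l\le j}w(1-w)^{l-1}\mathcal S_{\sigma^{il}}+(1-w)^jQ,\qquad0\le j\le J.$$
Here $\mathcal M_{i,0}=Q$, and $\mathcal M_{i,J}$ is within $O(e^{-n})$ of $\mathcal M_i$.

The step from $j-1$ to $j$ replaces the remaining copy of $Q$ by $(1-w)Q+w\mathcal S_{\sigma^{ij}}$. A distinguisher can draw all the other secrets itself and generate this part from its own input by Proposition 5. The total simulation error over the $nJ$ steps is $O(nJm2^{-n})$. Hence one step gives advantage at least $\varepsilon/(2nJ)$. ∎

**Corollary 1.** *If $\mathrm{LWE}(n,\eta)$ is hard for polynomial-size circuits, no polynomial-time algorithm attains accuracy $2/n$ with inverse-polynomial probability on polynomially many, and at least $n^2K$, samples from $\mathcal M$. If, for some $c>0$, it is hard for size $2^{n^c}$ and advantage $2^{-n^c}$, this task requires time $2^{K^{\Omega(1)}}$.*

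For every constant $A$, the choice $\eta=n^{-C'}$ with $C'$ large makes both the noise and the overlap of the classes smaller than $K^{-A}$. This choice needs only LWE with an inverse-polynomial noise rate.

### 5.3 An Unconditional Lower Bound

A statistical query algorithm [18] submits functions with values in $[-1,1]$ and receives their expectations up to a given tolerance. We let it return an arbitrary classifier $\mathbb R^{n+1}\to\{1,\dots,K\}$, whose accuracy is measured on the distribution itself.

**Theorem 2.** *Let $2^{-n/8}\le\eta\le n^{-C}$. Consider an algorithm that makes at most $2^{n/20}$ queries to $\mathcal M$, each with tolerance $2^{-n/20}$. With probability $1-o(1)$, the queries can be answered so that its classifier has accuracy less than $2/n$.*

*Proof.* We first show that every fixed query $f$ satisfies
$$\mathbb E_\sigma\big|\mathbb E_{\mathcal S_\sigma}f-\mathbb E_Qf\big|\le\mathrm{poly}\cdot2^{-n/4}/\eta\le2^{-n/9}.\tag{17}$$
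Fix $\lambda,v,s,t$. Let $f_j$ be the Hermite coefficient tensors of the function $g\mapsto f(e^\lambda(g+(s-v\cdot g)v),t)$. They do not depend on $u$, and $\sum\|f_j\|^2\le1$. Let $h_j$ be the normalized Hermite polynomials. For $u\perp v$, the conditional expectation of the query under $\mathcal E_{u,v,\lambda}$, given $(s,t,y)$, is
$$\sum_j\gamma^j\langle f_j,u^{\otimes j}\rangle h_j(y).$$
By (14), we must integrate this against $\mu_{\lambda,v}-T_\lambda$. The terms with $j\le2D$ are negligible by (13).

For $j>2D$, let $u'$ be an independent copy of $u$. Distinct values satisfy $|u\cdot u'|\le1-2/n$. Therefore
$$\mathbb E_u|\langle f_j,u^{\otimes j}\rangle|\le\|f_j\|\big(\mathbb E(u\cdot u')^{2j}\big)^{1/4}=O(2^{-n/4})\|f_j\|.$$
Cramér's inequality gives $|h_j(y)|\le2e^{y^2/4}$. This function has polynomially bounded integral against $\mu_{\lambda,v}+|T_\lambda|$, by (8) and $\tau\le1$. Finally, $\sum\gamma^j\|f_j\|\le(1-\gamma^2)^{-1/2}\le2/\eta$. This proves (17).

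Answer every query with $\mathbb E_Qf$. The queries and the classifier are then independent of the secrets. Add the $K$ indicator functions of the classifier's segments to the list of queries. By (17) and Markov's inequality, with probability $1-o(1)$ all these answers are valid for every $\mathcal M_i$. Each segment then has the same probability in all groups, up to the tolerance. The accuracy is thus at most $1/n+K2^{-n/20}<2/n$. ∎

### 5.4 Comparison with Related Work

The lower bounds of [9, 10, 11] use Gaussians with different means, which lie near parallel affine hyperplanes. Our components are centered, and each has its own linear hyperplane. Hardt and Moitra [16] proved a hardness result for robust subspace recovery with worst-case points. Our samples are independent Gaussian draws, and none of them is an outlier.

Several ingredients of Lemma 5 come from earlier work. Step 5 of Algorithm 1 is the Gaussian preimage sampling of Gupte, Vafa and Vaikuntanathan [11]. Diakonikolas, Kane, Manurangsi and Ren [14] superposed pancakes of different periods in their lower bound for Massart halfspaces. Shifting an LWE sample by a known vector, so that its phase depends on the secret, goes back to key-dependent encryption [15].

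The algorithms of [5, 6, 7] exploit isotropy. Our theorems show that their running times cannot be extended to arbitrary covariances and weights with a bound $2^{(nK)^{o(1)}}$, even if one asks only for accuracy $2/n$.

There is no conflict with [8], whose cost depends on the smallest weight. Our light components may be deleted at a small cost, since those of weight below $\varepsilon/K$ have total weight at most $\varepsilon$. Alternatively, they may be regarded as outliers. For every constant $A$, the lower bounds therefore also hold with all hyperplane weights at least $1/\mathrm{poly}$ and an $n^{-A}$ fraction of outliers.

Finally, lattice reduction can recover a hidden direction from exactly noiseless discrete projections [17]. This is why we do not expect these instances to remain hard at $\eta=0$.

## 6 Conclusion

Gaussian samples can identify their subspace segmentation while no efficient algorithm recovers even a constant fraction of it, assuming LWE. This happens for hyperplanes through the origin, with one Gaussian per hyperplane, no outliers, and almost disjoint classes. General guarantees for heavily intersected subspaces therefore need assumptions beyond Gaussian sampling and identifiability.

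Three restricted cases remain open: equal weights without outliers, polynomially bounded condition numbers within the subspaces, and exactly noiseless samples. Our construction uses long ranges of scales with light tails, so lower bounds in the first two cases would need a further idea.
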